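\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\operatorname{H}}
\newcommand{\II}{\operatorname{I}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\e}{\mathrm{e}}

\title{A Short Proof of the Vertex Theorem for the Privacy Funnel with Differential Privacy Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organisation that publishes data wants to preserve as much information as it can, while protecting a secret that is correlated with the data. Lopuha\"a-Zwakenberg, Tong and \v{S}kori\'c showed that under Local Differential Privacy and Local Information Privacy, the search for an optimal protocol reduces to vertex enumeration. We give a short, self-contained proof that covers both metrics at once. Among the most informative protocols we select the least noisy one, and this single protocol has all the required properties. The proof needs no decomposition of points into vertices, no Carath\'eodory theorem and no theory of linear programming. The only inequality it uses is that conditioning reduces entropy.
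\end{abstract}

\section{Introduction}

Consider an aggregator who holds a data item $X \in \mathcal{X}$ that is correlated with a secret $S \in \mathcal{S}$, where both sets are finite. In place of $X$, the aggregator publishes the output $Y$ of a randomised protocol $\mathcal{Q}$ applied to $X$. In the Privacy Funnel \cite{funnel}, utility is measured by $\II(X;Y)$ and leakage by $\II(S;Y)$. Lopuha\"a-Zwakenberg, Tong and \v{S}kori\'c \cite{LTS} replace the latter by a worst-case metric, either Local Differential Privacy (LDP) or Local Information Privacy (LIP).

\begin{problem}[{\cite[Problem 2]{LTS}}] \label{prob}
Given $\p_{S,X}$ and $\varepsilon \geq 0$, maximise $\II(X;Y)$ over all protocols, with any finite output alphabet, that satisfy $\varepsilon$-LDP (respectively $\varepsilon$-LIP) with respect to $S$.
\end{problem}

The output alphabet can be arbitrarily large, so even the existence of a maximum needs proof. The main theorem of \cite{LTS} reduces the problem to a finite computation.

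\subsection{New contributions}

We give a simpler proof of that theorem. Its detailed form consists of Theorems \ref{thm:ldp} and \ref{thm:lip} below, which carry the same numbers in \cite{LTS}.

\begin{theorem}[{\cite[Theorem 1]{LTS}}] \label{thm:main}
Let $a = \#\mathcal{X}$ and $c = \#\mathcal{S}$. The following hold for every $\p_{S,X}$ and every $\varepsilon \geq 0$.
\begin{enumerate}
\item An optimal $\varepsilon$-LDP protocol occurs among the vertices of a polytope in $a^2-a$ dimensions, cut out of the $a \times a$ stochastic matrices by $a(c^2-c)$ inequalities.
\item An optimal $\varepsilon$-LIP protocol is obtained, by a linear program, from the vertices of a polytope in $a-1$ dimensions that is defined by at most $2ac$ inequalities.
\end{enumerate}
\end{theorem}

The proof rests on one selection rule: \emph{minimise $\HH(X|Y)$, and break ties by minimising $\HH(Y|X)$}. Three short steps follow, each using the one before.
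\begin{enumerate}
\item The selected protocol is a vertex, because tossing a coin between two equally good protocols adds noise.
\item Being a vertex, it uses at most $a$ outputs. Hence a maximum over all alphabets exists.
\item At that maximum every posterior is a vertex, because otherwise one more output would increase the utility.
\end{enumerate}

\subsection{Related work}

The proofs in \cite{LTS} refer the reader to two separate arguments. For LDP this is the analysis of corner points by Kairouz, Oh and Viswanath \cite{KOV}, who treat $S = X$. For LIP it is the linear program of Rassouli and G\"und\"uz \cite{RG}, who treat $\varepsilon = 0$.

Similar reductions have since been obtained for robust LDP \cite{LG}, for metric differential privacy \cite{FMPD}, and in information design \cite{SY}. Nam, Park and Lee \cite[Proposition 8, Remark 4]{NPL} give a version for polyhedral cones, and Ravi \cite[Section II-B]{Ravi} gives a recent account of the linear program of \cite{KOV}.

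The shortest route to Theorem \ref{thm:main} that we can extract from this literature has three parts. First, Minkowski's theorem writes every posterior as a mixture of vertices, and Jensen's inequality yields the linear program. Second, the existence of basic optimal solutions, or Carath\'eodory's theorem, bounds the number of outputs. Third, the maximum principle for convex functions gives a vertex of the polytope of protocols. Our proof takes the three conclusions in the opposite order, and in that order these theorems on polytopes are not needed. The tie-break gives the vertex directly, and a single split into two halves replaces the decomposition into vertices. In particular, we neither use nor reprove the fact that a polytope is the convex hull of its vertices.

The individual devices are known, and our contribution is the selection rule and the shorter chain of reasoning. Step 2 is the rescaling argument of Holohan, Leith and Mason \cite[Theorem 2]{HLM}, who use it for square matrices and $S=X$. It is akin to the perturbation method for cardinality bounds \cite{GA}. The use of concavity in step 3 follows \cite{RG}, and describing a protocol by its posteriors is standard \cite{KG}. Finding extreme points with an auxiliary strictly convex function is a classical idea, familiar from Choquet theory \cite{Phelps}.

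\section{Mathematical Setting} \label{sec:maths}

We keep the notation of \cite{LTS}. Values of probability zero affect neither privacy nor utility, so we assume that all $\p_x$ and $\p_s$ are positive.\footnote{To restore inputs of probability zero in Theorem \ref{thm:ldp}, send them to a fixed output and pad the matrix with zero rows. All new entries are $0$ or $1$, so a vertex remains a vertex.} A protocol with $b$ outputs is a nonnegative matrix $Q \in \mathbb{R}^{b \times a}$ whose columns sum to $1$, where $Q_{y|x} = \mathbb{P}(Y=y|X=x)$. Given $X$, the output is independent of $S$.

\begin{definition}[$\varepsilon$-LDP]
A protocol satisfies $\varepsilon$-LDP if for all $y$ and all $s \neq s'$,
\begin{equation} \label{eq:ldp}
\mathbb{P}(Y=y|S=s) \leq \e^{\varepsilon}\,\mathbb{P}(Y=y|S=s').
\end{equation}
\end{definition}

\begin{definition}[$\varepsilon$-LIP]
A protocol satisfies $\varepsilon$-LIP if for all $y$ and $s$,
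\begin{equation} \label{eq:lip}
\e^{-\varepsilon}\,\mathbb{P}(Y=y) \leq \mathbb{P}(Y=y|S=s) \leq \e^{\varepsilon}\,\mathbb{P}(Y=y).
\end{equation}
\end{definition}

Fix either metric, and call a protocol \emph{private} if it satisfies that metric. Both conditions are homogeneous linear inequalities in the single row $Q_y = (Q_{y|x})_x$, since
\[
\mathbb{P}(Y=y|S=s) = Q_y \cdot \p_{X|s}, \qquad \mathbb{P}(Y=y) = Q_y \cdot \p_X.
\]
In particular, they are preserved when a row is multiplied by a nonnegative number.

We call $\HH(X|Y)$ the \emph{equivocation} of a protocol and $\HH(Y|X)$ its \emph{noise}. As $\II(X;Y) = \HH(X)-\HH(X|Y)$, Problem \ref{prob} asks for a private protocol of least equivocation. Adding or deleting zero rows changes neither privacy nor equivocation.

A \emph{vertex} of a polytope is a point of it that is not the midpoint of two distinct points of the polytope. From information theory we need one fact \cite[Section 2.6]{CT}: random variables $A,B,T$ with finite ranges satisfy
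\begin{equation} \label{eq:cond}
\HH(A|B,T) \leq \HH(A|B),
\end{equation}
with equality if and only if $A$ and $T$ are independent given $B$. For constant $B$ and a fair coin $T$, this says that distinct probability vectors $v,v'$ satisfy
\begin{equation} \label{eq:strict}
\tfrac12 \HH(v) + \tfrac12 \HH(v') < \HH\big(\tfrac12 v + \tfrac12 v'\big).
\end{equation}

\section{Optimal Protocols for $\varepsilon$-LDP} \label{sec:ldp}

Let $\Gamma_b \subset \mathbb{R}^{b \times a}$ be the polytope of private protocols with $b$ outputs. It is compact, and it contains the constant protocols. Equivocation and noise are continuous on it. We can therefore pick a protocol in $\Gamma_b$ of least equivocation and, among those, of least noise. We call such a protocol \emph{selected} in $\Gamma_b$.

\begin{theorem} \label{thm:ldp}
For either metric, let $Q$ be selected in $\Gamma_a$.
\begin{enumerate}
\item $Q$ solves Problem \ref{prob}. In particular, $a$ outputs suffice.
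\item $Q$ is a vertex of $\Gamma_a$.
\end{enumerate}
\end{theorem}

\begin{proof}
More generally, let $Q$ be selected in $\Gamma_b$, for any $b \geq 1$.

\emph{$Q$ is a vertex of $\Gamma_b$.} Suppose $Q = \frac12(Q^0+Q^1)$ with $Q^0,Q^1 \in \Gamma_b$. Run $Q$ by tossing a fair coin $T$, independent of $X$, and applying $Q^0$ or $Q^1$ accordingly. Then $\HH(X|Y,T)$ is the mean equivocation of $Q^0$ and $Q^1$, and $\HH(Y|X,T)$ is their mean noise. By \eqref{eq:cond} we have $\HH(X|Y,T) \leq \HH(X|Y)$, so both protocols have least equivocation in $\Gamma_b$. The tie-break now gives $\HH(Y|X,T) \geq \HH(Y|X)$. By the equality case of \eqref{eq:cond}, $Y$ is independent of $T$ given $X$, that is, $Q^0 = Q^1$. For $b=a$ this proves part 2.

\emph{$Q$ has at most $a$ nonzero rows.} Otherwise these rows, which lie in $\mathbb{R}^a$, satisfy a nontrivial relation $\sum_y \lambda_y Q_y = 0$. Scale it so that all $|\lambda_y| \leq 1$, and put $\lambda_y = 0$ for the zero rows. The matrices with rows $(1+\lambda_y)Q_y$ and $(1-\lambda_y)Q_y$, respectively, have the same column sums as $Q$. Their rows are nonnegative multiples of those of $Q$, so both lie in $\Gamma_b$. They are distinct and have midpoint $Q$, a contradiction.

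Adding or deleting zero rows thus turns $Q$ into an element of $\Gamma_a$. Hence the least equivocation in $\Gamma_a$ is at most that in $\Gamma_b$, for every $b$. This proves part 1.
\end{proof}

For LDP, $\Gamma_a$ is the polytope $\Gamma$ of \cite{LTS}. The $a$ column sums leave $a^2-a$ free coordinates, and \eqref{eq:ldp} imposes $c^2-c$ inequalities on each of the $a$ rows. This gives the first part of Theorem \ref{thm:main}.

\section{Optimal Protocols for $\varepsilon$-LIP} \label{sec:lip}

We now describe a protocol without zero rows by its output probabilities $q_y = \mathbb{P}(Y=y)$ and its posteriors $r_y = \p_{X|y}$. Put $\ell_s(v) = \p_s^{-1}\sum_x \p_{s|x}v_x$. Bayes' rule gives $\mathbb{P}(Y=y|S=s) = q_y\ell_s(r_y)$. So the protocol is private if and only if every $r_y$ lies in the polytope $\Delta$ of probability vectors $v \in \mathbb{R}^a$ with
\begin{align}
\forall s\colon&\ \e^{-\varepsilon} \leq \ell_s(v) \leq \e^{\varepsilon} && \text{(for LIP)}, \label{eq:dlip}\\
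\forall s \neq s'\colon&\ \ell_s(v) \leq \e^{\varepsilon}\ell_{s'}(v) && \text{(for LDP)}. \label{eq:dldp}
\end{align}
A private protocol therefore yields a finite sum
\begin{equation} \label{eq:mix}
\p_X = \sum_y q_y r_y, \qquad q_y > 0, \quad r_y \in \Delta,
\end{equation}
and its equivocation is $\sum_y q_y \HH(r_y)$. Conversely, every such sum comes from a private protocol, namely $Q_{y|x} = q_y r_{y,x}/\p_x$.

\begin{theorem} \label{thm:lip}
For either metric, let $v_1,\ldots,v_M$ be the vertices of $\Delta$, and consider the linear program
\begin{equation} \label{eq:lp}
\begin{aligned}
\text{minimise} &\quad \textstyle\sum_i \alpha_i \HH(v_i)\\
\text{subject to} &\quad \textstyle\sum_i \alpha_i v_i = \p_X, \quad \alpha \in \mathbb{R}_{\geq 0}^M.
\end{aligned}
\end{equation}
It has a solution with at most $a$ positive entries. For every solution $\hat\alpha$, the protocol with outputs $\{i : \hat\alpha_i > 0\}$, output probabilities $\hat\alpha_i$ and posteriors $v_i$ solves Problem \ref{prob}.
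\end{theorem}

\begin{proof}
Write the optimal protocol of Theorem \ref{thm:ldp} in the form \eqref{eq:mix}, with at most $a$ terms. Suppose that some $r_y$ is the midpoint of distinct $v,v' \in \Delta$. Replace the term $q_yr_y$ by the two terms $\frac12 q_y v$ and $\frac12 q_y v'$. The result is again a private protocol, and by \eqref{eq:strict} it has smaller equivocation, a contradiction. So every $r_y$ is a vertex. Collecting equal posteriors gives a feasible $\alpha$ with at most $a$ positive entries, whose objective value is the least equivocation of any private protocol.

On the other hand, by \eqref{eq:mix} every feasible point defines a private protocol whose equivocation is its objective value. Hence $\alpha$ solves \eqref{eq:lp}, and every solution defines an optimal protocol.
\end{proof}

For LIP, $\Delta$ is the polytope of that name in \cite{LTS}. It lies in the $(a-1)$-dimensional space $\sum_x v_x = 1$, where it is defined by $a$ sign constraints and the $2c$ inequalities \eqref{eq:dlip}. We have $a+2c \leq 2ac$ for $a \geq 2$, and for $a=1$ the sign constraint is redundant. This completes the proof of Theorem \ref{thm:main}.

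\begin{remark}
The count $a(c^2-c)$ for $\Gamma_a$ leaves out the sign constraints, both here and in \cite{LTS}. If one wishes to count these too, one can use Theorem \ref{thm:lip} with \eqref{eq:dldp}. It solves the LDP problem with a polytope in only $a-1$ dimensions and $a+c^2-c$ inequalities in total, which is at most $a(c^2-c)$ for $a,c \geq 2$. If $a=1$ or $c=1$, then $Y=X$ is optimal.
\end{remark}

\begin{remark}
The statements in \cite{LTS} speak of \emph{the} optimal protocol. When there are ties, the vertex property and the bound $b \leq a$ must be read as existence claims, as above. To see this, take $\varepsilon=0$ and let $X = (S,U)$ be uniform on $\{1,2\}\times\{1,2,3\}$. Every private protocol has $\HH(X|Y) \geq \HH(S|Y) = \ln 2$. Publishing $U$ together with an independent fair coin attains this bound. Yet this protocol is not a vertex of $\Gamma_6$, being the midpoint of $Y=(U,0)$ and $Y=(U,1)$. Likewise, $\Delta$ has nine vertices, the uniform distributions on the pairs $\{(1,u),(2,u')\}$. Giving each of them weight $\frac19$ solves \eqref{eq:lp} with $9 > a$ outputs.
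\end{remark}

\section{Conclusions and future work}

Both parts of Theorem \ref{thm:main} follow from the properties of one protocol, the least noisy among the most informative. Of the privacy metric we used only that it allows constant protocols and imposes the same finitely many homogeneous linear inequalities on every row. The proof thus applies to any metric of this form, including the Side-channel Resistant LIP of \cite{LTS}.

The argument is short partly because it examines only an optimal protocol. It does not show that every private protocol is a post-processing of one with vertex posteriors, as the decomposition approach does \cite{NPL}; Theorem \ref{thm:main} does not require this. The tie-break is also only a tool of the proof, and the enumeration methods need not compute it. Since minimising the noise at fixed utility minimises $\HH(Y)$, a selected protocol gives the most compressible optimal release. It would be useful to know when one can be found efficiently.

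\end{document}
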